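# Divergence of a Viscosity Subgradient Extragradient Method with Comparable Relaxation and Viscosity Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the inertial subgradient extragradient method of Joseph et al. with the contraction $f(x)=kx$, when the ratio of the viscosity weight to the relaxation weight tends to some $c>0$. Their hypotheses allow this regime and their experiments use it. For every $c$ and every initial step size $\lambda_1$, we construct a strongly convex quadratic program over a square, with arbitrarily small Lipschitz constant, on which the iterates have no limit. This holds for all sufficiently distant starting points and, without inertia, for almost all starting points. The cause is the half-space step. For unconstrained problems in finite dimensions, the iterates converge for every monotone $L$-Lipschitz operator with a zero if and only if $\lambda_1^2L^2\le c(1-k)$, though in general not to a solution. Under a further parameter condition, which the weights of those experiments satisfy, the method reproduces any smooth compactly supported flow up to scaling. It does so for strongly monotone operators above the threshold, and for strongly monotone bifunctions at every step size.

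2020 *Mathematics Subject Classification.* 65K15, 47J25, 37N40.

*Key words and phrases.* subgradient extragradient method; equilibrium problem; viscosity; relaxation; counterexample; sharp threshold.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex set in $\mathbb R^n$. The Equilibrium Problem (EP) for a bifunction $g$ [2] asks for $x^*\in C$ with
$$g(x^*,y)\ge0\quad\forall y\in C.\tag{1.1}$$
Korpelevich's extragradient method [3] was extended to (1.1) in [4]. Censor, Gibali and Reich [5] replaced the set $C$ in its second step by a half-space, and Yang and Liu [6] studied this variant for (1.1) with a self-adaptive step size. Recently, Joseph et al. [1] combined it with inertia, Moudafi's viscosity technique [7] and relaxation:
$$\begin{cases}w_m=\alpha_mf(x_m)+(1-\alpha_m)\big(x_m+\theta_m(x_m-x_{m-1})\big),\\ x_{m+1}=(1-\eta_m)w_m+\eta_mu_m.\end{cases}\tag{1.2}$$
Here $u_m$ is the result of one subgradient extragradient step from $w_m$.

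Theorem 3.1 of [1] asserts convergence to a solution for every $\{\eta_m\}\subset(0,1)$. Its proof needs $\eta_m(1-\eta_m)$ to stay away from zero, in the passage from (3.31) to (3.32). The experiments of [1], however, take $\alpha_m=\eta_m=1/(2m+1)$.

When $\alpha_m/\eta_m\to c>0$, one expects a biased limit. Indeed, if $w_m\mapsto u_m$ were a fixed nonexpansive map, then (1.2) would converge to a regularized fixed point of Browder's type [8]. It is natural to hope that at least the existence of a limit survives, perhaps after assuming strong monotonicity and a small step size.

The earlier results known to us do not decide this. Vanishing relaxation without viscosity is the double step size method of Hsieh et al. [9]. The recent papers [10, 11] treat viscosity with vanishing resolvent parameters and anchoring through a vanishing regularization. Spurious cycles of extragradient methods were found in [12], for nonmonotone problems. Closest to our Section 4, Gorbunov, Loizou and Gidel [13] proved that the extragradient operator of a monotone problem need not be cocoercive.

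Motivated by this question, we prove the following for $f(x)=kx$.

1. With constraints, no small step size and no small $c$ guarantees a limit. Convergence fails in the plane, within the test class of [1, Example 5.1]. On the same problems every run converges if the half-space is replaced by $C$ (Theorem 3.1).
2. For unconstrained monotone variational inequalities, the exact condition that guarantees a limit is $\lambda_1^2L^2\le c(1-k)$, equality included (Theorems 4.1 and 4.2).
3. Under Condition C below, any smooth compactly supported flow occurs, up to scaling, above this threshold (Theorem 4.2). For strongly monotone bifunctions it occurs at every step size, even without constraints (Theorem 3.2).

We compare the iteration with a differential equation, as in Benaïm and Hirsch [14, 15]. Lemmas 3.1 and 3.2 are elementary versions of two ideas from that theory, avoidance of unstable points [16] and shadowing. The constructions and the threshold are our contribution.

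## 2. PRELIMINARIES

In this section, we fix terminology and recall some standard facts. The letter $M$ denotes a constant that may change from line to line.

**Definition 2.1.** A bifunction $g$ is

(a) *strongly monotone* if $g(x,y)+g(y,x)\le-\tau\|x-y\|^2$ for some $\tau>0$ and all $x,y$;

(b) of *Lipschitz type with constant $L$* if, for all $x,y,z$,
$$\Delta_g(x,y,z):=g(x,z)-g(x,y)-g(y,z)\le L\big(\|x-y\|^2+\|y-z\|^2\big).$$

Condition (b) is the form used in the proofs of [1]; one square is missing from its display (2.7).

**Definition 2.2.** Let $\Gamma>0$ and let $S:\mathbb R^n\to\mathbb R^n$ be locally bounded. We call $x$ a *rest point* if $\Gamma x$ lies in the convex hull of the limits of sequences $Sw_j$ with $w_j\to x$. A rest point is a *source* if $S$ is $C^1$ near $x$ and all eigenvalues of $DS(x)$ have real part greater than $\Gamma$.

The rest points form a closed set, and every source is isolated in it.

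**Lemma 2.1** (Lyapunov). *If all eigenvalues of a real matrix $J$ have positive real part, then some inner product satisfies $(Jv,v)>0$ for all $v\ne0$.*

**Lemma 2.2** ([14, Proposition 4.1]). *Let $V$ be a Lipschitz field with flow $\Phi$. Let $\eta_m>0$, $\eta_m\to0$ and $t_m=\sum_{j<m}\eta_j\to\infty$. If $\{x_m\}$ is bounded and $x_{m+1}=x_m+\eta_m(V(x_m)+o(1))$, then for each $\tau>0$,*
$$\max\{\|x_j-\Phi_{t_j-t_m}(x_m)\|:\ t_m\le t_j\le t_m+\tau\}\to0 .$$

**Lemma 2.3.** *A continuous map $F:\mathbb R^n\to\mathbb R^n$ is onto if, for some $a>0$, either $F-aI$ is bounded or $\|Fx-Fy\|\ge a\|x-y\|$ for all $x,y$.*

The first case follows from Brouwer's theorem, and the second from invariance of domain.

## 3. THE ALGORITHM AND ITS DIVERGENCE

In this section, we state the method of [1] and construct equilibrium problems on which it has no limit.

**Assumption 3.1.** Conditions A and B are in force throughout. Condition C is used only where it is named.

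**Condition A.** $f(x)=kx$ with $k\in[0,1)$; $\lambda_1>0$, $\mu\in(0,1)$ and $\theta>0$.

**Condition B.** $\alpha_m,\eta_m\in(0,1)$ and $\epsilon_m>0$, with
$$\alpha_m\to0,\qquad\sum\alpha_m=\infty,\qquad\epsilon_m/\alpha_m\to0,\qquad\alpha_m/\eta_m\to c\in(0,\infty).$$
We write
$$\gamma=c(1-k),\quad\Gamma=1+\gamma,\quad t_m=\sum_{j<m}\eta_j,\quad\delta_m=\eta_m+\Big|\frac{\alpha_m}{\eta_m}-c\Big|+\frac{\epsilon_m}{\eta_m}.$$

**Condition C.** $\delta_m=O(e^{-\sigma t_m})$ for some $\sigma>0$, and in Step 1 below either $\theta_m=\bar\theta_m$ for all $m$, or $\theta_m=0$ for all $m$.

**Algorithm 3.1** ([1]). Choose $x_0,x_1$.

*Step 1.* Choose $0\le\theta_m\le\bar\theta_m:=\min\{\theta,\epsilon_m/\|x_m-x_{m-1}\|\}$, where $\bar\theta_m=\theta$ if $x_m=x_{m-1}$.

*Step 2.* Compute $w_m$ by (1.2), and
$$y_m=\operatorname*{argmin}_{y\in C}\{\lambda_mg(w_m,y)+\tfrac12\|y-w_m\|^2\}.$$

*Step 3.* Take $z_m\in\partial g(w_m,\cdot)(y_m)$ with $q_m=w_m-\lambda_mz_m-y_m\in N_C(y_m)$. Put $T_m=\{z:\langle q_m,z-y_m\rangle\le0\}$ and
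$$u_m=\operatorname*{argmin}_{y\in T_m}\{\lambda_mg(y_m,y)+\tfrac12\|y-w_m\|^2\}.$$
If $\Delta_g(w_m,y_m,u_m)\le0$, set $\lambda_{m+1}=\lambda_m$. Otherwise set
$$\lambda_{m+1}=\min\Big\{\lambda_m,\ \frac{\mu(\|w_m-y_m\|^2+\|u_m-y_m\|^2)}{2\Delta_g(w_m,y_m,u_m)}\Big\}.$$

*Step 4.* Compute $x_{m+1}$ by (1.2).

**Remark 3.1.** We have set the unspecified parameter $\beta$ of [1] equal to $1$, which makes Step 3 the optimality condition of Step 2. We have also omitted the exit test $w_m=y_m$, which succeeds only when $w_m$ is an exact solution. A *run* is any sequence $\{x_m\}$ generated by the algorithm.

In all our examples, $\lambda_m\equiv\lambda_1$ and $u_m=Sw_m$ for a fixed map $S$ with $\|Sw\|\le M(1+\|w\|)$. We assume this in the next two lemmas and put $V=S-\Gamma I$. We have
$$w_m=(1-(1-k)\alpha_m)x_m+e_m,\qquad\|e_m\|\le\epsilon_m.\tag{3.1}$$
Hence, with $M$ independent of the run,
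$$x_{m+1}=x_m+\eta_m(Sw_m-\Gamma x_m+r_m),\qquad\|r_m\|+\|w_m-x_m\|\le M\delta_m(1+\|x_m\|).\tag{3.2}$$

**Lemma 3.1.** *Suppose that there are finitely many rest points and that all are sources. Suppose also that, for each $m$, $\|(1-\eta_m)w+\eta_mSw\|\to\infty$ as $\|w\|\to\infty$. Then:*

(a) *there is $R$ such that no run with $\|x_1\|>R$ converges;*

(b) *there is $N$ such that $x_N$ takes only finitely many values among the convergent runs with $\theta_m\equiv0$.*

*Proof.* Let $x_m\to\bar x$. If $\bar x$ were not a rest point, separation and (3.2) would give a vector $e$ with $\langle e,x_{m+1}-x_m\rangle\ge\eta_m$ for large $m$. This contradicts $\sum\eta_m=\infty$. So $\bar x$ is a source.

By Lemma 2.1, there are an inner product with norm $|\cdot|$ and numbers $a,\rho>0$ such that $(DV(x)v,v)\ge a|v|^2$ whenever $|x-\bar x|\le3\rho$. Let $U=\{x:|x-\bar x|\le\rho\}$. By (3.2), there is $N$, independent of the run, with the following property. If $m\ge N$ and $x_{m+1}\in U$, then $|x_m-\bar x|\le2\rho$ and
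$$|x_{m+1}-x_m-\eta_mV(x_m)|\le a\rho\eta_m .$$
In that case
$$\rho\ge|x_{m+1}-\bar x|\ge(1+a\eta_m)|x_m-\bar x|-a\rho\eta_m,$$
so $x_m\in U$. Thus every run converging to $\bar x$ lies in $U$ for all $m\ge N$. Going back from $N$ to $1$, the growth hypothesis and (3.1) bound $x_1$. There are finitely many choices of $\bar x$, so (a) follows.

If $\theta_m\equiv0$, the map $x_m\mapsto x_{m+1}$ has derivative $I+\eta_m(DV+o(1))$, uniformly on $U$. After enlarging $N$, it does not decrease $|\cdot|$-distances in $U$ for $m\ge N$. Two runs converging to $\bar x$ therefore agree at time $N$. This proves (b). $\square$

**Theorem 3.1.** *Let $C=[-5,5]^2$, $p=(5,5)$ and $L>0$. There are a symmetric positive definite matrix $P$ with $\|P\|\le L$ and a vector $r$ such that $p$ is the unique solution of (1.1) for*
$$g(x,y)=\langle Px+r,y-x\rangle,$$
*and the following hold.*

(i) *Every run has $\lambda_m\equiv\lambda_1$, $x_{m+1}-x_m\to0$ and $\limsup\|x_m\|<\|p\|$.*

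(ii) *There is $R$ such that no run with $\|x_1\|>R$ converges, whatever $x_0$ and the admissible $\theta_m$ are.*

(iii) *If $\theta_m\equiv0$, then for almost every $x_1$ the run does not converge and never has $w_m=y_m$.*

(iv) *If $T_m$ is replaced by $C$, every run converges.*

*Proof.* Put
$$\ell=5\gamma,\qquad\kappa=\gamma+\tfrac38,\qquad E_1=\gamma\kappa+\tfrac1{16},\qquad E_2=\gamma+\tfrac12 .$$
For a small $s>0$, define
$$K=s\begin{pmatrix}2&-1\\-1&1-\kappa s\end{pmatrix},\qquad A=\Gamma K(I+K)^{-1},\qquad Z=\Gamma A-\gamma^2K,$$
$$E=\ell(E_1s^3,E_2s^2),\qquad h=-\frac{(\gamma I+Z)p+E}{\Gamma},\qquad P=\frac A{\lambda_1},\qquad r=\frac h{\lambda_1}.$$
All $O(\cdot)$ terms in this proof refer to $s\to0$.

The matrix $A$ is symmetric positive definite, and $\|A\|=O(s)$. For small $s$ we have $\|P\|\le L$ and $\|A\|\le\mu$, so the step size is never reduced. Both coordinates of $Ap+h=-\gamma p/\Gamma+O(s)$ are negative. Hence $p$ is the unique solution.

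For a point $w$, write
$$y=P_C(w-Aw-h),\qquad q=w-Aw-h-y,\qquad d=A(w-y).$$
Then $Sw$ is the projection of $y+q+d$ onto $\{z:\langle q,z-y\rangle\le0\}$. Thus $Sw=y+d-\xi$, where $\xi=0$ if $q=0$, and otherwise
$$\xi=\tau\nu,\qquad\varrho=\|q\|,\qquad\nu=q/\varrho,\qquad\tau=\max\{\langle d,\nu\rangle,-\varrho\}.\tag{3.3}$$
Since $y$ is the projection of $y+q$, we have $\|Sw-y\|\le\|d\|$. Therefore
$$\|Sw\|\le(1+\|A\|)\|p\|+\|A\|\|w\|.\tag{3.4}$$
Together with (3.2), this gives
$$\limsup\|x_m\|\le\frac{1+\|A\|}{\Gamma-\|A\|}\|p\|<\|p\|\tag{3.5}$$
for small $s$, and then $x_{m+1}-x_m\to0$. This proves (i). Next, we show that every rest point is a source.

*The rest point equations.* Let $w$ be a rest point. Then $\Gamma w=y+d-\xi$. If $q\ne0$, the map $S$ is continuous at $w$ and $\xi$ is given by (3.3). If $q=0$, then $\xi$ is a convex combination of $0$ and vectors $\langle d,\nu\rangle_+\nu$ with $\nu\in N_C(y)$ and $\|\nu\|=1$. In both cases $\|\xi\|\le\|d\|$.

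Apply $A$ to $\Gamma(w-y)=d-\gamma y-\xi$ and use $(\Gamma I-A)^{-1}A=K$. With $v=p-y$, this gives
$$d=-K(\gamma y+\xi)=\ell(-s,\kappa s^2)+K(\gamma v-\xi).\tag{3.6}$$
Substituting into $q=(w-y)-d-Ay-h$, we obtain
$$\Gamma q+\xi-\gamma K\xi-(\gamma I+Z)v=E.\tag{3.7}$$

*Localization.* By (3.6), $d,\xi=O(s)$. So (3.7) gives $\Gamma q-\gamma v=O(s)$. Since $\langle q,v\rangle\le0$, it follows that $q,v=O(s)$. Hence $y$ is near $p$, and all normals at $y$ have nonnegative coordinates.

Now (3.6) gives $d_1<0$ and $d_2=O(s^2)$. So $\langle d,\nu\rangle_+=O(s^2)$ for each unit normal $\nu$ at $y$. Consequently $\xi=-\vartheta q+O(s^2)$ for some $\vartheta\in[0,1]$, and (3.7) becomes $(\Gamma-\vartheta)q-\gamma v=O(s^2)$. As $\Gamma-\vartheta\ge\gamma$, we conclude that
$$q,v,\xi=O(s^2),\qquad d=\ell(-s,\kappa s^2)+O(s^3).\tag{3.8}$$

*The point $y$ is the corner.* The second coordinate of (3.7) reads
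$$\Gamma q_2+\xi_2-\gamma v_2=\ell E_2s^2+O(s^3).\tag{3.9}$$
If $v_2>0$, then $q_2=\xi_2=0$, contrary to (3.9). So $v_2=0$. If $q=0$, then $\xi_2\le d_2=\ell\kappa s^2+O(s^3)$, which again contradicts (3.9) because $\kappa<E_2$. So (3.3) applies, and the first coordinate of (3.7) is
$$(\Gamma\varrho+\tau)\nu_1+\gamma s\tau(\nu_2-2\nu_1)-(\gamma+Z_{11})v_1=\ell E_1s^3.\tag{3.10}$$
If $v_1>0$, then $\nu=(0,1)$ and $\tau=d_2$. The left side of (3.10) is then at most $\ell\gamma\kappa s^3+O(s^4)$, which is impossible because $\gamma\kappa<E_1$. Hence $y=p$.

By (3.8)–(3.10), $\nu_1=O(s)$. Write $\nu_1=s\phi$, $\varrho=\ell s^2\hat\varrho$ and $\tau=\ell s^2\hat\tau$. Then
$$\Gamma\hat\varrho+\hat\tau=E_2+O(s),\qquad E_2\phi+\gamma\hat\tau=E_1+O(s),\qquad\hat\tau\ge\frac{\langle d,\nu\rangle}{\ell s^2}=\kappa-\phi+O(s).$$
The last two relations give $\phi\le\frac18+O(s)$. Therefore $\langle d,\nu\rangle>0$, so $\tau=\langle d,\nu\rangle$. Solving the three equations, we get
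$$\phi=\tfrac18+O(s),\qquad\hat\tau=\gamma+\tfrac14+O(s),\qquad\hat\varrho=\tfrac1{4\Gamma}+O(s).\tag{3.11}$$

*The Jacobian.* By (3.11), $q$ lies in the open positive quadrant. So, near $w$, the map $S$ is smooth and equals $p+\langle d,e\rangle e$, where $e=(\nu_2,-\nu_1)$. The derivative of $e$ in a direction $z$ is $-\langle e,(I-A)z\rangle\nu/\varrho$. Put $a=\langle e,Ae\rangle$, $b=\langle e,A\nu\rangle$ and $d_e=\langle d,e\rangle$. In the basis $(e,\nu)$,
$$DS(w)=\begin{pmatrix}a-\tau(1-a)/\varrho&b(1+\tau/\varrho)\\-d_e(1-a)/\varrho&d_eb/\varrho\end{pmatrix}.$$
Here $a=O(s)$, $b=-\Gamma s+O(s^2)$ and $d_e=-\ell s+O(s^2)$. Thus
$$\operatorname{tr}DS(w)=\frac{\Gamma-\hat\tau}{\hat\varrho}+O(s)=3\Gamma+O(s),\qquad\det DS(w)=\frac{d_eb}\varrho=4\Gamma^2+O(s).$$
The eigenvalues tend to $\Gamma(3\pm i\sqrt7)/2$, uniformly over all rest points. For small $s$, every rest point is therefore a source. The rest points form a compact set of isolated points, so there are finitely many.

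*Proof of (ii)–(iv).* Since $\inf_m(1-\eta_m)>0$, (3.4) gives the growth hypothesis of Lemma 3.1 for small $s$. This proves (ii).

At each point, $S$ agrees with one of finitely many rational maps. They are of three kinds:

- $w-Ay-h$ with $y$ affine in $w$. The derivative is $I+O(s)$.
- $y+d-\langle d,\nu\rangle\nu$ for a side of the square, with $\nu$ constant. The derivative is within $O(s)$ of a coordinate projection.
- $y+d-\langle d,q\rangle q/\|q\|^2$ for a corner $y$. The derivative is $O(s)$ when $\|w\|$ is large.

For small $s$, each of these maps $S_j$ and each $m$, the Jacobian determinant of $(1-\eta_m)I+\eta_mS_j$ is thus a nonzero rational function. Such a map is a local diffeomorphism off a closed null set, so preimages of null sets are null. When $\theta_m\equiv0$, the same follows for the maps $x_1\mapsto x_m$ and $x_1\mapsto w_m$. Now (iii) follows from Lemma 3.1(b) and the fact that $w_m=y_m$ forces $w_m=p$.

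Finally, if $T_m$ is replaced by $C$, then $S$ is Lipschitz with constant $L_S\le1+\|A\|+\|A\|^2<\Gamma$. Let $x^*$ be the fixed point of $S/\Gamma$. For large $m$, (3.2) gives
$$\|x_{m+1}-x^*\|\le\big(1-(\Gamma-L_S-o(1))\eta_m\big)\|x_m-x^*\|+o(\eta_m),$$
so $x_m\to x^*$. $\square$

**Remark 3.2.** The divergent runs are bounded and their increments vanish, so each has a continuum of cluster points. The half-space changes $S$ by only $O(s)$ on bounded sets. At a rest point, however, the vector $q$ that orients it has length of order $s^2$. The half-space turns fast enough there to change $DS$ by an amount that does not vanish with $s$.

We now turn to nonlinear bifunctions without constraints.

**Lemma 3.2.** *Assume Condition C. Let $S$ be Lipschitz, with $S-aI$ bounded for some $a\ge0$. Suppose that, on an open ball $U$,*
$$\langle Vx-Vx',x-x'\rangle\ge-\tfrac\sigma4\|x-x'\|^2.$$
*If a solution of $X'=V(X)$ stays in a compact subset of $U$ for $t\ge0$, then some run satisfies $x_m-X(t_m)\to0$.*

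*Proof.* Put $D_m=\|x_m-X(t_m)\|$. We have $X(t_{m+1})=X(t_m)+\eta_mV(X(t_m))+O(\eta_m^2)$. By (3.2), there is $M_0$ such that $x_m\in U$ implies
$$(1-\sigma\eta_m/4)D_m\le D_{m+1}+M_0\eta_me^{-\sigma t_m}.$$
Let $M_1=4M_0/\sigma$. Choose $N_0$ so large that, for $m\ge N_0$, we have $e^{-\sigma\eta_m}\le1-\sigma\eta_m/2$, and the bound $D_{m+1}\le M_1e^{-\sigma t_{m+1}}$ forces $x_m\in U$. That bound then implies
$$D_m\le M_1e^{-\sigma t_m}.\tag{3.12}$$

Take $x_0=x_1$. The map $x_1\mapsto x_N$ is continuous and, by (3.1), differs from a positive multiple of $I$ by a bounded map. By Lemma 2.3, for each $N>N_0$ some run has $x_N=X(t_N)$. By backward induction, it satisfies (3.12) for $N_0\le m\le N$. The points $x_{N_0}$ of these runs are bounded, and hence so are their starting points. A cluster point of the starting points gives a run satisfying (3.12) for all $m\ge N_0$. $\square$

**Theorem 3.2.** *Assume Condition C. Let $C=\mathbb R^n$, let $L>0$, and let $W$ be a smooth compactly supported vector field on $\mathbb R^n$. There is a smooth, strongly monotone bifunction $g$ of Lipschitz type with constant $L$, convex in its second variable and zero on the diagonal, for which (1.1) has a solution and the following holds. There are $x^*\in\mathbb R^n$ and $\rho,\delta>0$ such that, for every solution of $\zeta'=W(\zeta)$ in $\operatorname{supp}W$, some run satisfies*
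$$x_m-x^*-\rho\,\zeta(\delta t_m)\to0 .$$

*Proof.* By scaling, we may assume that $\operatorname{supp}W$ lies in the open unit ball. Fix $\delta>0$ with $\delta\operatorname{Lip}W\le\sigma/4$. Fix $h\ne0$ and $0<\kappa\le\min\{\mu/2,\lambda_1L\}$, and let
$$G_0(x,y)=\langle2\kappa x+h,y-x\rangle+\tfrac\kappa2\|y-x\|^2.$$
Then $G_0(x,y)+G_0(y,x)=-\kappa\|x-y\|^2$ and $\Delta_{G_0}(x,y,z)=\kappa\langle x-y,z-y\rangle$. For $g=G_0/\lambda_1$, the two subproblems have the solutions
$$Y_0w=w-\frac{2\kappa w+h}{1+\kappa},\qquad S_0w=Y_0w+\frac\kappa{1+\kappa}(w-Y_0w).$$
The linear part of $S_0$ is $(1+\kappa^2)(1+\kappa)^{-2}I$. Let $x^*$ solve $S_0x^*=\Gamma x^*$, and put $y^*=Y_0x^*$ and $u^*=S_0x^*$. If $2\kappa x^*+h=0$, then $S_0x^*=x^*$, which forces $x^*=0$ and $h=0$. So $2\kappa x^*+h\ne0$, and $y^*$ differs from each of $x^*$, $u^*$ and $-h/(2\kappa)$.

Choose smooth compactly supported functions $\chi$ and $\chi_0$, with $\chi=1$ near $u^*$, $\chi=0$ near $y^*$, and $\chi_0=1$ on the unit ball. Since $Y_0$ is an affine bijection, we may define $F$ by
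$$F(Y_0w)=(1+\kappa)\,\chi_0\Big(\frac{w-x^*}\rho\Big)\Big[S_0w-\Gamma w-\rho\delta W\Big(\frac{w-x^*}\rho\Big)\Big].$$
Set
$$\psi(x,y)=\chi(y)\langle F(x),y-u^*\rangle,\qquad g=(G_0+\psi)/\lambda_1 .$$
As $\rho\to0$, we have $\sup\|F\|=O(\rho)$, and $F$ is supported within $O(\rho)$ of $y^*$. So $\|x-y\|$ is bounded below on $\operatorname{supp}\psi$, and
$$|\psi(x,y)|\le M\rho\|x-y\|^2,\qquad\|\nabla_y^2\psi\|\le M\rho .$$
For small $\rho$, the bifunction $g$ is therefore strongly monotone, convex in $y$, and of Lipschitz type with constant $\kappa/\lambda_1\le L$. Since $2\kappa\le\mu$, the step size is never reduced. The point $-h/(2\kappa)$ solves (1.1).

The gradient $\nabla_y\psi$ is bounded and Lipschitz. Hence $S$ is Lipschitz and $S-S_0$ is bounded. If $\|w-x^*\|<\rho$, then $F(w)=0$, so the first subproblem returns $Y_0w$. The point $S_0w-F(Y_0w)/(1+\kappa)$ lies in the neighborhood where $\chi=1$ and is stationary for the second subproblem. By convexity, it equals $Sw$. Thus
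$$V(w)=\rho\delta W\big((w-x^*)/\rho\big)\qquad\text{for }\|w-x^*\|<\rho .$$
Lemma 3.2, applied to $X(t)=x^*+\rho\zeta(\delta t)$, completes the proof. $\square$

## 4. APPLICATION TO VARIATIONAL INEQUALITY PROBLEM

In this section, $C=\mathbb R^n$ and $g(x,y)=\langle Bx,y-x\rangle$, where $B$ is monotone, $L$-Lipschitz and has a zero. The two subproblems become
$$y_m=w_m-\lambda_mBw_m,\qquad u_m=w_m-\lambda_mBy_m.$$
Here a small step size does guarantee a limit, and we determine exactly how small it must be. In Lemma 4.1 and Theorem 4.1, $f$ may be any contraction with constant $k$.

**Lemma 4.1.** *Let $s=\sqrt\gamma$, let $A$ be monotone and $s$-Lipschitz, and put*
$$V(x)=c(f(x)-x)-A(x-Ax).$$
*For two points $x,x'$, write*
$$v=x-x',\quad a=Ax-Ax',\quad b=A(x-Ax)-A(x'-Ax'),\quad D=-\langle Vx-Vx',v\rangle.$$
*Then $D\ge0$ and, with $M$ depending only on $c$ and $k$,*
$$\|Vx-Vx'-a\|^2+\|b+a+s^2v\|^2+\big(s^2\|v\|^2-\|a\|^2\big)\le MD.\tag{4.1}$$
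*Moreover, $V$ has exactly one zero.*

*Proof.* Expanding both sides verifies the identity
$$\begin{aligned}2(1+s^2)\big(\langle b,v\rangle+s^2\|v\|^2\big)={}&\|b+a+s^2v\|^2+2\langle b,v-a\rangle\\&+\big(s^2\|v-a\|^2-\|b\|^2\big)+(1+s^2)\big(s^2\|v\|^2-\|a\|^2\big).\end{aligned}$$
All four terms on the right are nonnegative. The vector $\varphi=f(x)-f(x')-kv$ satisfies $\langle\varphi,v\rangle\le0$ and $\|\varphi\|^2\le-2k\langle\varphi,v\rangle$. Also,
$$D=-c\langle\varphi,v\rangle+\langle b,v\rangle+s^2\|v\|^2,\qquad Vx-Vx'-a=c\varphi-(b+a+s^2v).$$
These relations give $D\ge0$ and (4.1). By (4.1),
$$s\|v\|\le\|Vx-Vx'\|+2\sqrt{M\|Vx-Vx'\|\,\|v\|}.$$
So $\|Vx-Vx'\|$ is at least a fixed positive multiple of $\|v\|$, and $V$ is a bijection by Lemma 2.3. $\square$

The equality case of the threshold rests on the following rigidity property.

**Lemma 4.2.** *Let $F:\mathbb C\to\mathbb C$ be monotone and $s$-Lipschitz. If $F(z)=isz$ on a circle $|z|=R>0$, then $F(z)=isz$ for all $|z|\ge R$. The same holds with $-is$ in place of $is$.*

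*Proof.* Let $e(z)=F(z)-isz$. Every quotient $Q=(e(z)-e(z'))/(z-z')$ satisfies $\operatorname{Re}Q\ge0$ and $|Q+is|\le s$. So $Q$ lies in the closed fourth quadrant.

Let $R<|z|<\sqrt2R$. Seen from $z$, the circle subtends an angle greater than $\pi/2$. If $e(z)\ne0$, the arguments of $e(z)/(z-z')$ for $|z'|=R$ would fill an interval longer than $\pi/2$, which is impossible. So $e(z)=0$. Repeating the argument on larger circles proves the claim. The other sign follows by conjugation. $\square$

**Theorem 4.1.** *If $\lambda_1^2L^2\le c(1-k)$, then every run converges. Its limit is a zero of $B$ if and only if the fixed point of $f$ is a zero of $B$.*

*Proof.* The step sizes decrease to some $\lambda\ge\min\{\lambda_1,\mu/L\}$. Let $Bp=0$. The standard extragradient estimate [1, (3.21)] states that
$$\|u_m-p\|^2\le\|w_m-p\|^2-\Big(1-\frac{\mu\lambda_m}{\lambda_{m+1}}\Big)\big(\|w_m-y_m\|^2+\|u_m-y_m\|^2\big).$$
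For large $m$, it gives
$$\|x_{m+1}-p\|\le\|w_m-p\|\le(1-(1-k)\alpha_m)\|x_m-p\|+M\alpha_m.$$
So the run is bounded. Take $A=\lambda B$ in Lemma 4.1. Then $x_{m+1}=x_m+\eta_m(V(x_m)+o(1))$. Let $x^*$ be the zero of $V$ and put $y^*=x^*-Ax^*$. Since $D\ge0$, the distance to $x^*$ does not increase along the flow $\Phi$ of $V$.

We claim that this distance cannot be a constant $R>0$ on $[0,2\pi/s]$. Suppose it is, along a solution $X$, and form $v,a,b$ for the pair $(X(t),x^*)$. Then $D=0$, so (4.1) gives
$$v'=a,\qquad\langle a,v\rangle=0,\qquad\|a\|=sR,\qquad b=-a-s^2v.$$
The function $a$ is Lipschitz, with $\|a'\|\le s\|v'\|=s^2R$ almost everywhere. Differentiating $\langle a,v\rangle=0$ gives $\langle a',v\rangle=-s^2R^2$. Equality holds in the Cauchy–Schwarz inequality, so $v''=a'=-s^2v$.

Hence $v$ traverses a circle in a plane $\Pi$. Identify $\Pi$ with $\mathbb C$ so that $v=Re^{ist}$. Then $a=isv$ and $b=-is(v-a)$. The maps
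$$z\mapsto P_\Pi\big(A(x^*+z)-Ax^*\big),\qquad z\mapsto P_\Pi\big(A(y^*+z)-Ay^*\big)$$
are monotone and $s$-Lipschitz on $\Pi$. The first equals $isz$ on $|z|=R$, and the second equals $-isz$ on $|z|=R\sqrt{1+s^2}$. By Lemma 4.2, their difference is $2isz$ for all large $|z|$. But that difference has norm at most $2s\|x^*-y^*\|$. This contradiction proves the claim.

Let $R=\limsup\|x_m-x^*\|$. Choose indices $m_i<j_i$ tending to infinity such that
$$\|x_{j_i}-x^*\|\to R,\qquad t_{j_i}-t_{m_i}\to2\pi/s,\qquad x_{m_i}\to\bar x$$
for some $\bar x$. Then $\|\bar x-x^*\|\le R$, while Lemma 2.2 gives $\|\Phi_{2\pi/s}(\bar x)-x^*\|=R$. By the claim, $R=0$.

Finally, if $Bx^*=0$, then $V(x^*)=0$ gives $f(x^*)=x^*$. Conversely, a fixed point of $f$ that is a zero of $B$ is a zero of $V$, and so equals $x^*$. $\square$

**Theorem 4.2.** *Let $f(x)=kx$ and $\lambda_1^2L^2>c(1-k)$.*

(i) *There is a smooth, strongly monotone, $L$-Lipschitz operator $B$ on $\mathbb R^2$ for which no run with $\|x_1\|$ sufficiently large converges.*

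(ii) *Assume Condition C, and let $W$ be a smooth compactly supported field on $\mathbb R^n$. There are a smooth, strongly monotone, $L$-Lipschitz operator $B$ on $\mathbb R^{2n}$, a quadratic map $\Lambda:\mathbb R^{2n}\to\mathbb R^n$ and $\delta>0$ with the following property. For every solution of $\zeta'=W(\zeta)$ in $\operatorname{supp}W$, some run satisfies $\Lambda(x_m)-\zeta(\delta t_m)\to0$.*

*Proof.* Work in $\mathbb C^n$, with $n=1$ for (i), and now let $s=\lambda_1L$. Let $\mathcal M$ be the open convex set of real linear maps of norm less than $s$ whose symmetric part lies strictly between $0$ and $I$.

Fix $0<\kappa<\min\{s,\mu/2\}$ and $h\ne0$, and put $A_0x=\kappa x+h$. Let $x^*$ solve $\gamma x^*+(1-\kappa)A_0x^*=0$, and put $y^*=x^*-A_0x^*$. Then $A_0x^*\ne0$, $A_0y^*=(1-\kappa)A_0x^*\ne0$ and $x^*\ne y^*$. Since $\gamma<s^2$, there is $\xi\in\mathbb C$ with
$$0<\operatorname{Re}\xi<1,\qquad|\xi|^2=\gamma+\operatorname{Re}\xi<s^2.$$
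Put $\omega=\operatorname{Im}\xi$. Then $-\gamma-\bar\xi(1-\xi)=i\omega$.

For small $r>0$, choose a smooth $\chi:\mathbb C^n\to[0,1]$ that equals $1$ near $0$, vanishes for $\|z\|\ge r$, and satisfies $\|z\|\|\nabla\chi(z)\|\le r$. A slowly varying function of $\log\|z\|$ will do. Let $U_0$ be a ball about $0$ such that $\chi=1$ on $U_0\cup(1-\xi)U_0$. For a smooth field $G$ supported in $U_0$, define $B=A/\lambda_1$ by
$$Ax=A_0x+\chi(x-x^*)(\xi-\kappa)(x-x^*)+\chi(x-y^*)(\bar\xi-\kappa)(x-y^*)-G\Big(\frac{x-y^*}{1-\xi}\Big).$$
Suppose $\|G\|_{C^1}\le r$. Then $DA$ is within $O(r)$ of the compact set $[\kappa,\xi]\cup[\kappa,\bar\xi]\subset\mathcal M$. For small $r$, the operator $B$ is therefore strongly monotone and $L$-Lipschitz.

We check that the step size is never reduced. It suffices to show that $\|Aw-Ay\|\le\mu\|w-y\|$ when $y=w-Aw$. This is clear if neither $w$ nor $y$ lies within $r$ of $\{x^*,y^*\}$. Otherwise $\|Aw\|$ or $\|Ay\|$ is bounded below, independently of small $r$. Since $\|Ay\|\le(1+s)\|Aw\|$, the same is true of $\|w-y\|=\|Aw\|$. Hence
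$$\|Aw-Ay\|\le\kappa\|w-y\|+O(r)\le\mu\|w-y\|.$$

Thus $Sw=w-A(w-Aw)$. This map is Lipschitz, $S-(1-\kappa+\kappa^2)I$ is bounded, and
$$V(x^*+z)=i\omega z+G(z)\qquad(z\in U_0).\tag{4.2}$$
The point $x^*$ is the only zero of $V$. Indeed, with $v,a,b$ as in Lemma 4.1, two distinct zeros would give $b=-\gamma v$. Then $0\le\langle b,v-a\rangle=-\gamma(\|v\|^2-\langle a,v\rangle)<0$.

For (i), take $G(z)=\delta z$ near $0$, with $\delta>0$ small. By (4.2), $x^*$ is a source, and Lemma 3.1(a) applies.

For (ii), choose $\rho$ so that the polydisc $\{|z_j|\le\rho\}$ lies in $U_0$. After a translation and a dilation, which we absorb into $\Lambda$, we may assume that $\operatorname{supp}W\subset(0,\rho^2)^n$. Put
$$\Lambda(x^*+z)=(|z_1|^2,\dots,|z_n|^2),\qquad G_j(z)=\frac{\delta\,W_j(\Lambda(x^*+z))}{2|z_j|^2}\,z_j,$$
with $G_j=0$ where $z_j=0$. The field $G$ is smooth and supported in the polydisc. For small $\delta$, we have $\|G\|_{C^1}\le\min\{r,\sigma/4\}$. By (4.2),
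$$X_j(t)=x_j^*+\sqrt{\zeta_j(\delta t)}\,e^{i\omega t}$$
solves $X'=V(X)$. Lemma 3.2 completes the proof. $\square$

## 5. NUMERICAL EXAMPLE

In this section, we evaluate our formulas at the parameters of [1, Section 5]:
$$f(x)=\frac x2,\quad\alpha_m=\eta_m=\frac1{2m+1},\quad\epsilon_m=\frac1{(2m+1)^3},\quad\mu=0.6,\quad\theta=0.4,\quad\lambda_1=2.5.$$
Here $\gamma=\frac12$ and $t_m=\frac12\log m+O(1)$. With $\theta_m=\bar\theta_m$, Condition C holds for $\sigma=2$. The statements below follow from the theorems and involve no simulation.

**Example 5.1.** In [1, Example 5.1], take $n=2$, $Q=0$, $p=(5,5)$ and
$$K=s\begin{pmatrix}2&-1\\-1&1-\frac78s\end{pmatrix},\qquad P=\tfrac35K(I+K)^{-1},\qquad r=-Pp-\tfrac1{15}(2I-K)p-\tfrac13(s^3,2s^2).$$
Theorem 3.1 applies for all sufficiently small $s>0$. The solution is $p$, and by (3.5) all cluster points have norm at most $(\frac23+O(s))\|p\|$. Runs from distant starting points have no limit. Nevertheless, every run satisfies the stopping criterion $\|x_{m+1}-x_m\|<10^{-7}$ of [1] for all large $m$.

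**Example 5.2.** Without constraints, a limit is guaranteed for monotone $L$-Lipschitz operators with a zero exactly when $L\le\sqrt2/5\approx0.283$. This is stricter than the classical extragradient condition $\lambda_1L<1$, which reads $L<0.4$.

Let $W$ be the Lorenz field, cut off outside a ball containing its attractor. For every $L>\sqrt2/5$, Theorem 4.2 reproduces each orbit on the attractor with a strongly monotone operator on $\mathbb R^6$. For every $L>0$, Theorem 3.2 does so with a strongly monotone bifunction on $\mathbb R^3$.

## 6. CONCLUSION

In this work, we have shown that the convergence theorem of [1] does not hold when $\alpha_m/\eta_m\to c>0$, however small $c$ is. It cannot be recovered by asking only for the existence of a limit, even for strongly convex quadratic programs in the plane with arbitrarily small steps. In that example, replacing the feasible set by a half-space turns a convergent iteration into a divergent one. For unconstrained monotone variational inequalities in finite dimensions, a limit is guaranteed exactly when $\lambda_1^2L^2\le c(1-k)$.

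Our constructions are local, and we have not determined how large the persistent oscillations can be. They do not concern the method when $\eta_m$ is bounded away from zero.

## REFERENCES

[1] O. Joseph, C.F. Igiri, A.E. Ofem, A.A. Mebawundu, A. Maharaj, O.K. Narain, A Modified Inertial Subgradient Extragradient Method for Solving Pseudomonotone Equilibrium Problem, received July 1, 2025.

[2] E. Blum, W. Oettli, From Optimization and Variational Inequalities to Equilibrium Problems, *Math. Student* 63 (1994), 123–145.

[3] G.M. Korpelevich, The Extragradient Method for Finding Saddle Points and Other Problems, *Ekon. Mat. Metody* 12 (1976), 747–756.

[4] D. Quoc Tran, M. Le Dung, V.H. Nguyen, Extragradient Algorithms Extended to Equilibrium Problems, *Optimization* 57 (2008), 749–776.

[5] Y. Censor, A. Gibali, S. Reich, The Subgradient Extragradient Method for Solving Variational Inequalities in Hilbert Space, *J. Optim. Theory Appl.* 148 (2011), 318–335.

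[6] J. Yang, H. Liu, The Subgradient Extragradient Method Extended to Pseudomonotone Equilibrium Problems and Fixed Point Problems in Hilbert Space, *Optim. Lett.* 14 (2020), 1803–1816.

[7] A. Moudafi, Viscosity Approximation Methods for Fixed-Points Problems, *J. Math. Anal. Appl.* 241 (2000), 46–55.

[8] F.E. Browder, Convergence of Approximants to Fixed Points of Nonexpansive Nonlinear Mappings in Banach Spaces, *Arch. Ration. Mech. Anal.* 24 (1967), 82–90.

[9] Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos, Explore Aggressively, Update Conservatively: Stochastic Extragradient Methods with Variable Stepsize Scaling, *NeurIPS* (2020).

[10] Sharp Vanishing-Resolvent Thresholds for Viscosity Equilibrium and Split Fixed-Point Iterations, arXiv:2612.09454 (2026).

[11] Z. Chen, A Unifying View of Anchoring via Operator-Side Tikhonov Regularization, arXiv:2605.30905 (2026).

[12] Y.-P. Hsieh, P. Mertikopoulos, V. Cevher, The Limits of Min-Max Optimization Algorithms: Convergence to Spurious Non-Critical Sets, *ICML* (2021).

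[13] E. Gorbunov, N. Loizou, G. Gidel, Extragradient Method: O(1/K) Last-Iterate Convergence for Monotone Variational Inequalities and Connections with Cocoercivity, *AISTATS* (2022).

[14] M. Benaïm, Dynamics of Stochastic Approximation Algorithms, in: *Séminaire de Probabilités XXXIII*, Lecture Notes in Math. 1709, Springer (1999), 1–68.

[15] M. Benaïm, M.W. Hirsch, Asymptotic Pseudotrajectories and Chain Recurrent Flows, with Applications, *J. Dyn. Differ. Equ.* 8 (1996), 141–176.

[16] R. Pemantle, Nonconvergence to Unstable Points in Urn Models and Stochastic Approximations, *Ann. Probab.* 18 (1990), 698–712.
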